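# Concentration without Isoperimetry for the Inexact Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler and Talwar proved that the stationary distribution of the Langevin Algorithm concentrates around the minimizer of a convex potential, even when the gradients are replaced by unbiased sub-Gaussian estimates. For exact gradients and strongly convex potentials, this can be strengthened to dimension-free isoperimetry and rapid mixing. We show that for inexact gradients both strengthenings fail, even for the standard Gaussian target. With stepsize $\eta$ and gradient noise of variance proxy $\sigma^2$, the Poincaré constant and the mixing time can be as large as $(1/\eta)^{\Omega(\eta^2\sigma^4d)}$, as soon as $\eta^2\sigma^4d\gtrsim\log\log(1/\eta)$. The noise in our example is Gaussian, and only its correlations depend on the state. We also show that the exponent is optimal up to a constant factor, both for mixing and for the isoperimetry of balanced cuts.

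The construction stores one bit in the position of the chain and repairs errors at each spatial scale using the next finer scale. It also yields elliptic equations with nearly constant coefficients whose Harnack constant is doubly exponential in the dimension.

## 1 Introduction

A standard way to sample from $\pi\propto e^{-f}$ on $\mathbb R^d$ with noisy gradients is the inexact Langevin Algorithm
$$X_{t+1}=X_t-\eta\big(\nabla f(X_t)+\xi_t\big)+Z_t. \tag{1.1}$$
Here the $Z_t\sim\mathcal N(0,2\eta I_d)$ are independent. Given $X_t$, the error $\xi_t$ is centered and sub-Gaussian with variance proxy $\sigma^2$. We write $\mu$ for the stationary distribution, and $\pi_\eta$ for the stationary distribution when $\xi_t=0$.

Suppose that $f$ is $m$-strongly convex and $M$-smooth with minimizer $x^*$, and that $\eta\le1/M$. Altschuler and Talwar [2, §6.2] showed that with probability at least $1-\delta$, a sample $X\sim\mu$ satisfies
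$$\|X-x^*\|\le4\sqrt{\frac{1+\eta\sigma^2/2}{m}}\Big(\sqrt{2d}+\sqrt{\log(1/\delta)}\Big).$$
So when $\eta\sigma^2\le1$, gradient noise costs only a constant factor in this bound. This suggests the question:

$$\textit{Does }\mu\textit{ also inherit the stronger properties of }\pi_\eta\textit{?}$$

**Isoperimetry?** The tail bounds in [2] were motivated by isoperimetry and by mixing. For exact gradients, both are well understood in the strongly convex setting. The distribution $\pi_\eta$ satisfies log-Sobolev and Poincaré inequalities with constant $O(1/m)$ [17, Theorem 8], and the chain mixes in $\tilde O(1/(\eta m))$ steps [3]. The proofs of these facts compare pairs of trajectories. The proof in [2] tracks only the distance to $x^*$, which is why it lets the law of $\xi_t$ depend arbitrarily on $X_t$. We ask how much more is true at this level of generality.

**Contributions.** The answer is governed by
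$$B:=\eta^2\sigma^4d.$$
Our main result, Theorem 5.1, concerns $f(x)=\|x\|^2/2$ and assumes that $B\gtrsim\log\log(1/\eta)$. It gives unbiased Gaussian gradient noise under which $\mu$ splits into two separated pieces of equal mass, with mass only $\eta^{\Omega(B)}$ elsewhere. The Poincaré constant and the mixing time are both at least $\eta^{-\Omega(B)}$. No single coordinate reveals this: each one, viewed alone, is an ordinary Gaussian autoregression.

The example is essentially the worst possible. For this potential and every admissible noise, such a cut has mass at least $\eta^{O(1+B)}$, and the mixing time is at most $\eta^{-O(1+B)}\log(2d)$. Theorem 5.2 proves these bounds for all smooth strongly convex potentials.

For instance, take $\sigma=1$. At $\eta=d^{-1/2}$, every admissible noise gives a mixing time polynomial in $d$. At $\eta=\sqrt{(\log d)/d}$, the worst-case mixing time is $d^{\Theta(\log d)}$.

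**Techniques.** We first describe the idea informally. Gradient noise can perturb the covariance of a step by a relative amount $\varepsilon\asymp\eta\sigma^2$. This can hold an average over $d$ coordinates at either $+\varepsilon$ or $-\varepsilon$, thereby storing a bit. However, a fluctuation of probability $e^{-O(B)}$ erases the bit. One statistic of this kind therefore falls short of the optimal exponent $B\log(1/\eta)$.

We use $K\asymp\log(1/\eta)$ oscillatory statistics with geometrically increasing frequencies. When one starts to lose the bit, the noise writes the bit into the next, which moves much faster. The bit is lost only when a constant fraction of the scales fail. The difficulty is that the variance constraint does not allow all $K$ statistics to be steered at once. Our Lyapunov function (§3) needs only a bounded number of them to be steered at any state.

**Related work.** Rapid convergence with inexact gradients is known under additional structure. Examples are minibatches of smooth convex functions [3], and mean-square Lipschitz noise with a small enough stepsize [13]. Our noise is a rough function of the state and is not of these types. For stochastic gradient descent, Merad and Gaïffas [11] prove norm concentration and qualitative geometric ergodicity under weak assumptions, and dimension-free concentration under stronger ones. Cao, Chen, Sridharan and Wu [5] show that Langevin dynamics can fail in high dimension when the drift has a small $L^2$ error. In our example the mean drift is exact everywhere.

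It is classical that state-dependent noise can create several stable states [9]. Correcting errors at successively finer scales is reminiscent of feedback coding [15], and multiscale coefficients appear in Safonov's elliptic counterexample [14]. We know of no earlier construction that attains the exponent $B\log(1/\eta)$.

Our upper bounds build on two existing ideas. One is that centered noise has only a second-order effect after Gaussian convolution [6, 12, 13]. The other is the shifted composition method of Altschuler and Chewi [1]. The two are combined in [19] to obtain finite-horizon KL bounds. The version in §4 is uniform in time, compares two arbitrary noises, and applies to rare events.

## 2 Preliminaries

**Notation.** We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and set $\gamma=\mathcal N(0,I_d)$. The letters $c,C$ denote positive universal constants, which we do not optimize. A vector $W$ is sub-Gaussian with proxy $v$ if $\mathbb Ee^{\langle u,W\rangle}\le e^{v\|u\|^2/2}$ for all $u$. The Poincaré constant of $\mu$ is the least $C_P$ such that $\operatorname{Var}_\mu g\le C_P\,\mathbb E_\mu\|\nabla g\|^2$ for all bounded Lipschitz $g$.

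**Standing assumptions.** The potential is $m$-strongly convex and $M$-smooth, $\eta\le1/M$, and $\eta\sigma^2\le1$. In particular, $T(x):=x-\eta\nabla f(x)$ is $(1-\eta m)$-Lipschitz. Put $N:=\lceil1/(\eta m)\rceil$.

An *oracle* is a Markov kernel $x\mapsto\nu_x$ such that every $\nu_x$ is sub-Gaussian with proxy $\sigma^2$. In (1.1), given the past, $\xi_t\sim\nu_{X_t}$ independently of $Z_t$. Let $P$ be the transition kernel of the resulting chain. It satisfies a minorization condition on every ball, and
$$\mathbb E\big[\|X_{t+1}-x^*\|^2\mid X_t\big]\le(1-\eta m)\|X_t-x^*\|^2+3\eta d. \tag{2.1}$$
By Harris' theorem [8], there is a unique stationary law $\mu$, and $P^t(x,\cdot)\to\mu$ in total variation for every $x$. This law has a density, and $\mathbb E_\mu\|X-x^*\|^2\le3d/m$. We define
$$t_{\rm mix}:=\min\Big\{t:\ \mathrm{TV}\big(P^t(x,\cdot),\mu\big)\le\tfrac14\ \text{ whenever }\|x-x^*\|\le2\sqrt{d/m}\Big\}.$$

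**Standard inequalities.** We use the following facts; see [4, 16].

- **(F1)** If $X$ is Gaussian with covariance $\preceq vI_d$ and $g$ is $L$-Lipschitz, then $g(X)-\mathbb Eg(X)$ is sub-Gaussian with proxy $vL^2$. In particular its variance is at most $vL^2$.
- **(F2)** $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$.
- **(F3)** $\mathbb E_\rho g\le\mathrm{KL}(\rho\|q)+\log\mathbb E_qe^g$. In particular, if $q$ is sub-Gaussian with proxy $v$, then $\|\mathbb E_\rho X\|^2\le2v\,\mathrm{KL}(\rho\|q)$.
- **(F4)** $\mathrm{TV}(\rho,q)\le1-\frac12e^{-\mathrm{KL}(\rho\|q)}$.

## 3 Lyapunov function

Throughout this section, $d$ is a multiple of $6$, $\varepsilon\in(0,1/2]$, $\omega_0>0$, and $K$ is an integer. We set
$$\Lambda:=8000,\qquad\lambda:=\frac{\varepsilon^2d}{400\Lambda^2},\qquad\omega_k:=100^k\omega_0,$$
and assume that
$$\lambda\ge100,\qquad16\le K\le\tfrac12e^{\lambda/2}. \tag{3.1}$$
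Let $S$ be the permutation that swaps coordinates $i$ and $i+d/2$ for every $i\le d/2$.

### 3.1 Oscillatory statistics

Each scale uses its own pairs of coordinates, so that steering one scale barely affects the others.

**Lemma 3.1** (Nearly disjoint triangle factors). *There are $S$-invariant edge sets $E_1,\dots,E_K$ on $\{1,\dots,d\}$ such that $|E_k\cap E_l|\le10^{-5}d$ for $k\ne l$, and each $E_k$ consists of $d/3$ vertex-disjoint triangles, each contained in one half of the coordinates.*

*Proof.* Split the first half into three groups of size $d/6$. For each $k$, match the first group to each of the other two by independent uniform bijections. This defines the triangles in the first half, and we copy them to the second half using $S$.

For $k\ne l$, the number of common edges between two given groups is distributed as the number of fixed points of a uniform permutation. Let $j=\lceil10^{-5}d/6\rceil$, which exceeds $2\lambda+1$. The probability of at least $j$ fixed points is at most $1/j!\le e^{-\lambda}$. There are $3\binom K2<e^\lambda$ such events, so with positive probability none occurs. ∎

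For $e=\{i,j\}\in E_k$, let $\chi_{k,e}(x):=\pm\cos(\omega_k(x_i-x_j))$, with sign $+$ in the first half and $-$ in the second. Define $s=(s_1,\dots,s_K)$ by
$$s_k(x):=\frac{\Lambda}{\varepsilon d}\sum_{e\in E_k}\chi_{k,e}(x).$$
Let $Q_k(x)$ be the symmetric matrix with entry $\chi_{k,e}(x)$ at each edge $e\in E_k$, and zeros elsewhere. Then, for every $x$,
$$s(Sx)=-s(x),\qquad\|\nabla s_k(x)\|\le\frac{\omega_k}{10\sqrt\lambda},\qquad\|Q_k(x)\|\le2,\qquad\frac1d\sum_{e\in E_k}\chi_{k,e}(x)^2\ge\frac14. \tag{3.2}$$
The two middle bounds hold because every vertex has degree two. The last bound is the reason for using triangles. It follows from the identity
$$\sum_{1\le i<j\le3}\cos^2(t_i-t_j)=\frac34+\frac14\big|e^{2\mathrm it_1}+e^{2\mathrm it_2}+e^{2\mathrm it_3}\big|^2.$$

### 3.2 Counting the failed scales

Let $p(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $p\in C^2$, $0\le p'\le2$, and $|p''|\le6$. For $y\in\mathbb R^K$, define
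$$z_0:=1,\qquad z_k:=10\,p(z_{k-1})-4-y_k,\qquad n_k:=\sum_{1\le l<k}p(z_l),\qquad F_k:=n_k+z_k.$$
Also define
$$F:=\max(0,F_1,\dots,F_K),\qquad g_k:=F-F_k,\qquad J:=\{k:\ g_k\le1,\ y_k\ge-1\}.$$

To interpret these quantities, say that scale $k$ fails if $z_k\ge1$ and succeeds if $z_k\le0$. After a failure, the next scale needs $y_k\ge6$ to succeed, which requires steering. After a success, it needs only $y_k\ge-4$, which typically holds unaided. The quantity $n_k$ is a smoothed count of earlier failures, and $J$ is the set of scales that we steer.

**Lemma 3.2** (Properties of the failure count). *For all $y\in\mathbb R^K$ and $1\le k\le K$:*

1. *$F(y)+F(-y)\ge K-2$.*
2. *$y_k\le7+g_k$.*
3. *$|J|\le91$.*
4. *$F_k+y_k$ depends only on $(\min(y_l,6))_{l<k}$, and is nonincreasing in each of these variables.*
5. *Let $|v|_k:=\sum_{l\le k}20^{k-l}|v_l|$. The directional derivatives satisfy $|\partial_vF_k|\le2|v|_k$ and $|\partial_v^2F_k|\le2|v|_k^2$.*

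*Proof.* We first claim that
$$n_k\le F+1\qquad(1\le k\le K+1). \tag{3.3}$$
This is clear if $n_k=0$. Otherwise, let $l<k$ be the last index with $p(z_l)>0$. Then $z_l>0$, so $n_k\le n_l+1\le F_l+1$.

(1) If one of $z_{k-1}(y),z_{k-1}(-y)$ is at least $1$, then $z_k(y)+z_k(-y)\ge10-8=2$. By induction, one of $z_k(y),z_k(-y)$ is at least $1$ for every $k$. Hence $n_{K+1}(y)+n_{K+1}(-y)\ge K$, and (3.3) gives the claim.

(2) By (3.3), $z_k=F_k-n_k\ge-g_k-1$. Hence $y_k\le6-z_k\le7+g_k$.

(3) Let $k\in J$. The bounds just used give $-2\le z_k\le7$. Therefore
$$n_k\in[F-8,F+1],\qquad10\,p(z_{k-1})=z_k+4+y_k\ge1.$$
If $l<k$ are both in $J$, then $n_k-n_l\ge p(z_{k-1})\ge1/10$. An interval of length $9$ contains at most $91$ points with this spacing.

(4) We have $F_k+y_k=n_k+10p(z_{k-1})-4$. By induction, each $p(z_l)$ is nonincreasing in $y_1,\dots,y_l$. Moreover $p(z_l)=0$ whenever $y_l\ge6$.

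(5) Use primes for derivatives in the direction $v$. Since $|v|_k=20|v|_{k-1}+|v_k|$, induction gives
$$|z_k'|\le20|z_{k-1}'|+|v_k|\le|v|_k,\qquad|z_k''|\le20|z_{k-1}''|+60|z_{k-1}'|^2\le|v|_k^2.$$
Thus $|F_k'|\le|v|_k+2\sum_{l<k}|v|_l$ and $|F_k''|\le|v|_k^2+8\sum_{l<k}|v|_l^2$. We conclude using $|v|_l\le20^{l-k}|v|_k$. ∎

By item (5) and (3.2),
$$\operatorname{Lip}(F_k\circ s)\le2\sum_{l\le k}20^{k-l}\frac{\omega_l}{10\sqrt\lambda}\le\frac{\omega_k}{4\sqrt\lambda}. \tag{3.4}$$

### 3.3 Drift of the Lyapunov function

**Definition 3.3** (Lyapunov function and steering matrix). Given $h>0$, put $\theta_k:=h\omega_k^2$ and $r_k:=1-e^{-\lambda\theta_k/4}$. Define
$$V(x):=\sum_{k=1}^K\frac{e^{\lambda F_k(s(x))}}{r_k},\qquad Q(x,\bar x):=\frac1{200}\sum_{k\in J(s(x))}Q_k(\bar x).$$

The matrix $Q(x,\bar x)$ has zero diagonal. Its norm is at most $1$ by (3.2) and Lemma 3.2(3). In our application, $\bar x$ is the result of a gradient step from $x$.

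**Lemma 3.4** (Drift inequality). *Suppose that $\theta_K\le10^{-5}$, and that $|s_k(\bar x)-s_k(x)|\le\theta_k/10$ for all $k$. If $X'\sim\mathcal N\big(\bar x,\,h(I_d+\varepsilon Q(x,\bar x))\big)$, then*
$$\mathbb EV(X')\le V(x)+1-\tfrac12e^{\lambda F(s(x))}.$$

*Proof.* Write $y=s(x)$, $Q=Q(x,\bar x)$ and $b=\mathbb Es(X')-y$. Unless an argument is shown, $F_k,F,g_k,J$ are evaluated at $y$.

*Step 1: the mean displacement.* For $i\neq j$, the variance of $X_i'-X_j'$ is $2h(1-\varepsilon Q_{ij})$. Hence
$$\mathbb Es_k(X')=e^{-\theta_k}\frac{\Lambda}{\varepsilon d}\sum_{e\in E_k}\chi_{k,e}(\bar x)\,e^{\theta_k\varepsilon Q_e}=:e^{-\theta_k}(y_k+\theta_ku_k).$$
Using $|e^t-1-t|\le t^2$ for $|t|\le1$, together with the assumption on $\bar x$, we get
$$u_k\ge\frac\Lambda d\sum_{e\in E_k}\chi_{k,e}(\bar x)Q_e-\Lambda\theta_k-\frac1{10}.$$
If $k\in J$, the summand $Q_k/200$ of $Q$ contributes at least $10$ to the first term, by (3.2). By Lemma 3.1, the other summands together contribute at most $91\cdot40\cdot10^{-5}$ in absolute value. Also $\Lambda\theta_k\le0.08$. Thus $u_k\ge10\cdot\mathbf 1_{k\in J}-1/4$.

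Now $b_k=-(1-e^{-\theta_k})y_k+\theta_ke^{-\theta_k}u_k$, and both $1-e^{-\theta_k}$ and $\theta_ke^{-\theta_k}$ lie in $[0.99\,\theta_k,\theta_k]$. It follows that
$$b_k\ge-\theta_k\big(\max(y_k,0)+\tfrac14\big)\ \text{ for all }k,\qquad b_k\ge\theta_k/2\ \text{ if }g_k\le1. \tag{3.5}$$
For the second bound there are two cases. If $y_k<-1$, then $b_k\ge(0.99-0.25)\theta_k$. Otherwise $k\in J$, and $y_k\le8$ by Lemma 3.2(2), so $b_k\ge(0.99\cdot9.75-8)\theta_k$.

*Step 2: one exponential moment.* The first bound in (3.5) implies that $\min(y_l+b_l,6)\ge\min(y_l,6)-7\theta_l$. So by Lemma 3.2(4) and (5),
$$F_k(y+b)\le F_k-b_k+14\sum_{l<k}20^{k-l}\theta_l\le F_k-b_k+0.03\,\theta_k.$$
The covariance of $X'$ is at most $2hI_d$. Therefore
$$\mathbb EF_k(s(X'))-F_k(y+b)\le\mathbb E\,|s(X')-\mathbb Es(X')|_k^2\le2h\Big(\sum_{l\le k}20^{k-l}\frac{\omega_l}{10\sqrt\lambda}\Big)^2\le\frac{\theta_k}{32\lambda}.$$
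The first inequality is Taylor's theorem at the mean, with Lemma 3.2(5). The second uses Minkowski's inequality, (F1) and (3.2).

By (F1) and (3.4), $\lambda^{-1}\log\mathbb Ee^{\lambda F_k(s(X'))}$ exceeds $\mathbb EF_k(s(X'))$ by at most $\theta_k/16$. Adding the three errors gives
$$\frac1\lambda\log\mathbb Ee^{\lambda F_k(s(X'))}\le F_k-b_k+\frac{\theta_k}4. \tag{3.6}$$

*Step 3: summing over scales.* We claim that
$$\mathbb Ee^{\lambda F_k(s(X'))}-(1-r_k)e^{\lambda F_k}\le r_k\,e^{-\lambda/2}e^{\lambda F}. \tag{3.7}$$

- If $g_k\le1$, the left side is nonpositive by (3.5) and (3.6).
- If $g_k>1$, then (3.5) and Lemma 3.2(2) bound the right side of (3.6) by $F_k+9g_k\theta_k$. So the left side of (3.7) is at most
$$e^{\lambda F}e^{-\lambda g_k(1-9\theta_k)}\Big(1-e^{-(36g_k+1)\lambda\theta_k/4}\Big)\le e^{\lambda F}e^{-0.99\lambda g_k}\cdot37g_kr_k\le r_ke^{-\lambda/2}e^{\lambda F}.$$
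Here we used $1-e^{-at}\le a(1-e^{-t})$ for $a\ge1$ and $t\ge0$, and then $\lambda\ge100$.

Divide (3.7) by $r_k$ and sum over $k$. The lemma follows because $\sum_ke^{\lambda F_k}\ge e^{\lambda F}-1$ and $Ke^{-\lambda/2}\le1/2$. ∎

## 4 Comparison of oracles for strongly convex potentials

This section limits how much the choice of oracle can change the probability of an event. In §5 we use it both to discard atypical states and to prove tightness.

**Theorem 4.1** (Comparison of stationary distributions). *Let $\mu,\mu'$ be the stationary laws for two oracles with the same $f,\eta,\sigma$. For every Borel set $A$,*
$$\mu(A)\ge(eN)^{-35B}\,\mu'(A)^{23}.$$

Either oracle may be exact, so the theorem compares $\mu$ with $\pi_\eta$ in both directions.

### 4.1 Proof

After dividing space by $\sqrt{2\eta}$, the noise in one step is $W+Z$. Here $Z\sim\gamma$, and $W$ is independent of $Z$ and sub-Gaussian with proxy $\tau:=\eta\sigma^2/2\le1/2$. Note that $\tau^2d=B/4$.

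**Lemma 4.2** (One-step comparison). *Let $q$ be the law of $Y=W+Z$. For every probability measure $\rho$ with finite second moment,*
$$\mathrm{KL}(\rho\|\gamma)\le2\,\mathrm{KL}(\rho\|q)+B,\qquad\mathrm{KL}(\rho\|q)\le2\,\mathrm{KL}(\rho\|\gamma)+B,\qquad\|\mathbb E_\rho X\|^2\le3\,\mathrm{KL}(\rho\|q).$$

*Proof.* The third bound is (F3). For the others, let
$$\varphi(y):=\log\frac{dq}{d\gamma}(y)=\log\mathbb Ee^{\langle y,W\rangle-\|W\|^2/2}.$$
This function is convex and lies between $-\tau d/2$ and $\tau\|y\|^2/2$. Also $\mathrm{KL}(\rho\|\gamma)=\mathrm{KL}(\rho\|q)+\mathbb E_\rho\varphi$. With $W'$ an independent copy of $W$,
$$\mathbb E_qe^\varphi=\mathbb Ee^{\langle W,W'\rangle}\le\mathbb Ee^{\tau\|W\|^2/2}=\mathbb Ee^{\sqrt\tau\langle W,Z\rangle}\le\mathbb Ee^{\tau^2\|Z\|^2/2}=(1-\tau^2)^{-d/2}\le e^{B/4}.$$
By (F3), this gives the first bound, and also $\mathrm{KL}(q\|\gamma)\le B/4$.

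Next, $\nabla\varphi(Y)=\mathbb E[W\mid Y]$. Applying (F3) to the conditional law of $W$ gives
$$\mathbb E\|\nabla\varphi(Y)\|^2\le2\tau\,I(W;Y)\le\tau\,\mathbb E\|W\|^2\le B/4,$$
where we bounded the mutual information by $\mathbb E\,\mathrm{KL}(\mathcal N(W,I_d)\|\gamma)$. Now couple $\rho$ and $q$ optimally. By convexity of $\varphi$, the inequality $\mathbb E_q\varphi\ge0$, and (F2),
$$-\mathbb E_\rho\varphi\le\frac{\sqrt B}2W_2(\rho,q)\le\frac{\sqrt B}2\Big(\sqrt{2\,\mathrm{KL}(\rho\|\gamma)}+\sqrt{B/2}\Big)\le\mathrm{KL}(\rho\|\gamma)+B.$$
This is the second bound. ∎

**Lemma 4.3** (Multi-step comparison). *Let $P,P'$ be the kernels of two oracles, and let $n\ge N$. Suppose that the law of a process $(X_0',\dots,X_n')$ has KL divergence $H<\infty$ from the law of the $P'$-chain started at $x'$. Then, for every $x$,*
$$\mathrm{KL}\big(\mathrm{law}(X_n')\,\|\,P^n(x,\cdot)\big)\le23H+35B\log(eN)+m(1-\eta m)^{2(n-N)}\|x-x'\|^2.$$

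*Proof.* We work in the rescaled coordinates, where $T$ has the same Lipschitz constant. Let $q_u,q_u'$ be the laws of the total noise at the state $u$ under the two oracles. Let $\rho_t$ be the conditional law of $\zeta_t:=X_{t+1}'-T(X_t')$ given $X_0',\dots,X_t'$, and let $a_t$ be its mean. By the chain rule, the numbers $H_t:=\mathbb E\,\mathrm{KL}(\rho_t\|q'_{X_t'})$ sum to $H$.

Following [1], we build an auxiliary process from $U_0=x$ to $U_n=X_n'$. Put $\Delta_t:=T(X_t')-T(U_t)$. Let $\alpha_t:=0$ for $t<n-N$, and $\alpha_t:=1/(n-t)$ otherwise. For $t\le n-2$, given the joint past, draw $(\zeta_t,Y_t)$ from a $W_2$-optimal coupling of $\rho_t$ and $q_{U_t}$. This coupling can be chosen measurably [18, Corollary 5.22]. Set
$$U_{t+1}:=T(U_t)+a_t+\alpha_t\Delta_t+Y_t.$$
At the last step, draw $\zeta_{n-1}\sim\rho_{n-1}$ and set $U_n:=X_n'$. This construction preserves the law of $X'$.

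*Distance between the processes.* Let $e_t:=\mathbb E\|X_t'-U_t\|^2$. For $t\le n-2$,
$$X_{t+1}'-U_{t+1}=(1-\alpha_t)\Delta_t+(\zeta_t-a_t-Y_t).$$
The last term is conditionally centered. By (F2) and Lemma 4.2, its second moment is at most
$$\mathbb EW_2^2(\rho_t,q_{U_t})\le4\,\mathbb E\,\mathrm{KL}(\rho_t\|\gamma)+4\,\mathbb E\,\mathrm{KL}(q_{U_t}\|\gamma)\le8(H_t+B).$$
Hence $e_{t+1}\le(1-\eta m)^2(1-\alpha_t)^2e_t+8(H_t+B)$. Up to time $n-N$, this gives
$$e_{n-N}\le(1-\eta m)^{2(n-N)}e_0+8\sum_{t<n-N}H_t+8BN.$$
At later times, with $j=n-t\ge2$, it gives
$$\frac{e_t}{j^2}\le\frac{e_t}j-\frac{e_{t+1}}{j-1}+\frac{8(H_t+B)}{j-1}.$$
Telescoping, we obtain
$$\sum_{t=0}^{n-1}\alpha_t^2e_t\le(1-\eta m)^{2(n-N)}\frac{e_0}N+8H+16B\log(eN). \tag{4.1}$$

*Cost in KL divergence.* By the chain rule, data processing and convexity, $\mathrm{KL}(\mathrm{law}(U_t)\|P^t(x,\cdot))$ increases at step $t$ by at most
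$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U_{t+1}\mid\text{joint past})\,\|\,P(U_t,\cdot)\big).$$
For $t\le n-2$, the two laws are translates of one convolution with $\gamma$. The cost is therefore at most
$$\tfrac12\mathbb E\|a_t+\alpha_t\Delta_t\|^2\le3H_t+\alpha_t^2e_t.$$
For $t=n-1$, we compare the translate of $\rho_t$ by $\Delta_t$ with $q_{U_t}$. By Lemma 4.2, the cost is at most
$$\mathbb E\big[2\,\mathrm{KL}(\rho_t\|\gamma)+2\langle a_t,\Delta_t\rangle+\|\Delta_t\|^2\big]+B\le7H_t+3B+2e_t.$$
The total cost is at most $7H+3B+2\sum_t\alpha_t^2e_t$. Now apply (4.1), and note that $2e_0/N\le m\|x-x'\|^2$ in the original coordinates. ∎

*Proof of Theorem 4.1.* We may assume that $\mu'(A)>0$. Take $x'=x$, and let $X'$ be the $P'$-chain conditioned on $X_n'\in A$. Then $H=-\log P'^n(x,A)$. Since $X_n'$ is supported on $A$, the left side of Lemma 4.3 is at least $-\log P^n(x,A)$. Let $n\to\infty$. ∎

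## 5 Failure of isoperimetry for the Gaussian potential

We can now state and prove the main result.

**Theorem 5.1** (Unbiased noise can split the stationary distribution). *There are universal constants $\eta_0,c,C>0$ with the following property. Let $f(x)=\|x\|^2/2$ on $\mathbb R^d$, and suppose that*
$$\eta\le\eta_0,\qquad\eta\sigma^2\le1,\qquad B=\eta^2\sigma^4d\ge C\log\log(1/\eta).$$
*Then there is an oracle $\nu_x=\mathcal N(0,\Sigma(x))$, where $\Sigma(x)\preceq\sigma^2I_d$ has all diagonal entries equal to $\sigma^2/2$, such that:*

1. *There are sets $A_+,A_-$ at distance at least $\eta^{1/4}$ with $\mu(A_+)=\mu(A_-)\ge\frac12-\eta^{cB}$.*
2. *The Poincaré constant of $\mu$ is at least $\eta^{-cB}$.*
3. *$t_{\rm mix}\ge\eta^{-cB}$.*

This example satisfies the hypotheses of both inexact-gradient theorems in [2, §6.2]. It therefore limits possible improvements in the convex setting as well as the strongly convex one.

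### 5.1 Proof

We may assume that $6$ divides $d$. Otherwise, give the at most five leftover coordinates independent $\mathcal N(0,\sigma^2/2)$ noise and apply the construction to the rest. This changes $B$ by at most a factor of two.

**Parameters.** Put $\ell:=\log(1/\eta)$, and apply §3 with
$$h=2\eta+\frac{\eta^2\sigma^2}2,\qquad\varepsilon=\frac{\eta\sigma^2}{4+\eta\sigma^2},\qquad\omega_0=\ell,\qquad K=\lfloor\ell/40\rfloor.$$
Then $\lambda\asymp B$, so (3.1) holds when $\eta_0$ is small and $C$ is large. For small $\eta_0$ we also have
$$\omega_K\le\ell\,\eta^{-1/8}\le\eta^{-1/4},\qquad\theta_K\le3\sqrt\eta\le10^{-5}.$$
Write $\delta:=e^{-\lambda K/4}$, so that $\delta=\eta^{\Theta(B)}$.

**The oracle.** The oracle defends whichever of two mirror-image phases has the smaller Lyapunov function. Let $\mathcal H$ be the set of $x$ such that either $V(x)<V(Sx)$, or $V(x)=V(Sx)$ and $x$ strictly precedes $Sx$ lexicographically. Then $\mathcal H$, $S\mathcal H$ and the null set $\{x=Sx\}$ partition $\mathbb R^d$. Define
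$$\widehat Q(x):=\begin{cases}Q\big(x,(1-\eta)x\big)&x\in\mathcal H,\\ S\,\widehat Q(Sx)\,S&x\in S\mathcal H,\\0&x=Sx,\end{cases}\qquad\Sigma(x):=\frac{\sigma^2}2\big(I_d+\widehat Q(x)\big).$$
Since $\widehat Q$ has zero diagonal and norm at most $1$, the matrix $\Sigma$ has the stated properties. The transition kernel is
$$P(x,\cdot)=\mathcal N\big((1-\eta)x,\ h(I_d+\varepsilon\widehat Q(x))\big).$$
It commutes with $S$, so $\mu$ is $S$-invariant.

**Atypical states.** Lemma 3.4 requires the gradient step to have little effect on $s$. Consider the $S$-invariant set
$$\mathcal G:=\big\{x:\ |s_k(x)|\le\ell\ \text{ and }\ |s_k((1-\eta)x)-s_k(x)|\le\theta_k/10\ \text{ for all }k\big\}.$$
We first bound the mass of its complement under $\pi_\eta=\mathcal N(0,\frac2{2-\eta}I_d)$. Pair each triangle of $E_k$ with its mirror image. Then $s_k(X)$ and $s_k((1-\eta)X)-s_k(X)$ are each a sum of $d/6$ independent symmetric terms.

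Since cosine is bounded and $1$-Lipschitz, these terms have sub-Gaussian proxies at most $C/(\varepsilon d)^2$ and $C\eta^2\omega_k^2/(\varepsilon d)^2$, respectively. So the two sums have proxies at most $C/B$ and $C\eta^2\omega_k^2/B$. As $\theta_k/10\ge\eta\omega_k\ell$, a union bound gives $\pi_\eta(\mathcal G^c)\le4Ke^{-c\ell^2B}$.

By Theorem 4.1, and after decreasing $\eta_0$ and $c$,
$$\mu(\mathcal G^c)\le\big(e^{70\ell B}\,\pi_\eta(\mathcal G^c)\big)^{1/23}\le e^{-c\ell^2B}.$$
On $\mathcal G$ we have $F_k\circ s\le K+6+\ell\le2\ell$. Also $r_k\ge\eta/2$. Hence on $\mathcal G$,
$$V\le\overline V:=2K\eta^{-1}e^{2\lambda\ell}\le e^{C\ell B}.$$
Decreasing $\eta_0$ once more, we obtain
$$\mu(\mathcal G^c)\le1/\overline V\le\delta. \tag{5.1}$$

**Proof of (1).** Define
$$A_+:=\{x:F(s(x))\le K/4\},\qquad A_-:=SA_+,\qquad D:=(A_+\cup A_-)^c.$$
By Lemma 3.2(1), $F\circ s\ge3K/4-2$ on $A_-$. So by (3.4), the distance between $A_+$ and $A_-$ is at least $1/\omega_K\ge\eta^{1/4}$. The two sets have equal mass by symmetry.

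Let $\Psi(x):=\min(V(x),V(Sx),\overline V)$. We claim that almost everywhere,
$$P\Psi\le\Psi+1-\frac1{2\delta}\mathbf 1_{D\cap\mathcal G}+\overline V\,\mathbf 1_{\mathcal G^c}.$$
On $\mathcal G\cap\mathcal H$ we have $\Psi=V$ and $P\Psi\le PV$, so this is Lemma 3.4. On $\mathcal G\cap S\mathcal H$ it follows by symmetry. Outside $\mathcal G$ it follows from $0\le\Psi\le\overline V$.

Integrate against $\mu$. Since $\Psi$ is bounded, stationarity and (5.1) give $\mu(D\cap\mathcal G)\le4\delta$. Hence
$$\mu(D)\le5\delta. \tag{5.2}$$

**Proof of (2).** Let $g:=\min(1,\eta^{-1/4}\operatorname{dist}(\cdot,A_+))$. Its variance is at least $\mu(A_+)\mu(A_-)\ge1/16$. Its gradient vanishes almost everywhere outside $D$, so $\mathbb E_\mu\|\nabla g\|^2\le5\delta/\sqrt\eta$. The Poincaré constant is therefore at least $\sqrt\eta/(80\delta)\ge\eta^{-cB}$.

**Proof of (3).** We must also rule out jumps across $D$. We have
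$$V\le v_0:=Ke^{\lambda K/4}/r_1\ \text{ on }A_+,\qquad V\ge v_1:=e^{\lambda(3K/4-2)}/r_K\ \text{ on }A_-.$$
Since $r_K\le10^{4K}r_1$, assumption (3.1) gives $v_1\ge v_0/\delta$. In particular, $A_+\subseteq\mathcal H$. For $x\in A_+\cap\mathcal G$, Lemma 3.4 and Markov's inequality give
$$P(x,A_-)\le(v_0+1)/v_1\le2\delta.$$
Together with (5.1) and (5.2), this shows that the stationary chain satisfies $\mathbb P[X_0\in A_+,X_1\notin A_+]\le8\delta$. By a union bound,
$$\mathbb P[X_0\in A_+,\ X_t\notin A_+]\le8t\delta.$$

The stationary second moment is $hd/(2\eta-\eta^2)\le4d/3$. So the ball $\{\|x\|\le2\sqrt d\}$ has mass at least $2/3$. By symmetry and (5.2), its intersection with $A_+$ has mass at least $1/4$. Thus for each $t$, some point $x$ of this ball satisfies $P^t(x,A_+)\ge1-32t\delta$. Since $\mu(A_+)\le1/2$, we conclude that $t_{\rm mix}\ge1/(128\delta)$. ∎

### 5.2 Tightness

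Items (1) and (3) of Theorem 5.1 have the optimal exponent, up to a constant factor.

**Theorem 5.2** (Matching bounds for every oracle). *Under the standing assumptions, every potential and every oracle satisfy the following.*

1. *If $A_+,A_-$ are Borel sets at distance at least $r>0$ and $\mu(A_\pm)\ge1/4$, then*
$$\mu\big((A_+\cup A_-)^c\big)\ge c\,(mr^2)^{23}(eN)^{-CB}.$$
2. *$t_{\rm mix}\le C(eN)^{1+35B}\log(2d)$.*

*Proof.* (1) The Poincaré constant of $\pi_\eta$ is at most $2/m$ [17]. Indeed, one exact step turns a Poincaré constant $C_P$ into at most $(1-\eta m)^2C_P+2\eta$.

By Theorem 4.1, $\pi_\eta(A_\pm)\ge a:=4^{-23}(eN)^{-35B}$. Testing the Poincaré inequality on $\min(1,\operatorname{dist}(\cdot,A_+)/r)$ gives $\pi_\eta((A_+\cup A_-)^c)\ge a^2mr^2/2$. Now apply Theorem 4.1 in the other direction.

(2) Fix $x$ with $\|x-x^*\|\le2\sqrt{d/m}$. Write $P^t(x,\cdot)-\mu=\beta_t(\rho_+-\rho_-)$, where $\beta_t$ is the total variation distance and $\rho_\pm$ are mutually singular probability measures.

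Suppose that $\beta_t\ge1/4$. Then $\rho_+\le4P^t(x,\cdot)$ and $\rho_-\le4\mu$. By (2.1), both have second moment at most $16d/m$ about $x^*$. Take $n=N+\lceil N\log(8d)\rceil$. Lemma 4.3 with $P'=P$ and $H=0$, together with joint convexity of KL divergence, gives
$$\mathrm{KL}(\rho_+P^n\|\rho_-P^n)\le35B\log(eN)+1.$$
By (F4), $\beta_{t+n}\le\big(1-\frac1{2e}(eN)^{-35B}\big)\beta_t$. Iterate until the distance is at most $1/4$. ∎

The logarithm in the exponent $B\log(eN)$ of Theorem 4.1 is necessary too. If that theorem held with prefactor $e^{-L}$, the proof of item (1) would give $\mu(D)\ge c\eta^{12}e^{-47L}$ in our example. By (5.2), this forces $L\gtrsim B\log(1/\eta)$.

We do not determine the worst case in the narrow window $1\ll B\ll\log\log(1/\eta)$. Also, Theorem 5.2(1) concerns balanced cuts, and does not give an upper bound on the full Poincaré constant.

## 6 Further extension: Harnack constants in high dimension

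The Krylov–Safonov theorem [10] gives a Harnack inequality for positive solutions of $\operatorname{tr}(a\nabla^2u)=0$, with a constant depending only on the dimension and the ellipticity. In §5, the stepsize limited the number of scales. In continuous time we can use all the scales allowed by (3.1), and this gives a doubly exponential lower bound on the Harnack constant.

**Theorem 6.1** (Doubly exponential Harnack constant). *Let $\varepsilon\in(0,1/2]$, and let $d$ be a multiple of $6$ with $\varepsilon^2d\ge C$. There are a smooth symmetric matrix field $a$ with $\|a-I_d\|\le\varepsilon$, and a positive solution $u$ of $\operatorname{tr}(a\nabla^2u)=0$ in the unit ball, such that*
$$\sup_{\|x\|\le1/2}u\ \ge\ \exp\big(\exp(c\,\varepsilon^2d)\big)\inf_{\|x\|\le1/2}u.$$

*Proof.* Apply §3 with $\omega_0=\sqrt d$ and $K=\lfloor e^{\lambda/2}/2\rfloor$. Define the $C^2$ function
$$U:=\frac4\lambda\sum_{k=1}^K10^{-4k}e^{\lambda F_k\circ s}.$$
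In Lemma 3.4, take $\bar x=x$ and let $h\to0$. Since $h/r_k\to4/(\lambda\omega_k^2)$, we obtain
$$\operatorname{tr}\big((I_d+\varepsilon Q(x,x))\nabla^2U(x)\big)\le d\big(2-e^{\lambda F(s(x))}\big)\le d. \tag{6.1}$$

The function $U$ is $2\pi/\omega_1$-periodic in each coordinate, so it has a global minimizer $x_+$ with $\|x_+\|\le\pi/100$. There the left side of (6.1) is nonnegative. Hence $e^{\lambda F(s(x_+))}\le2$, and so $U(x_+)\le1$.

By Lemma 3.2(1), everywhere we have
$$\max(U,U\circ S)\ge R:=\frac4\lambda10^{-4K}e^{\lambda(K/2-1)}\ge8e^K.$$
So the closed sets $\Omega:=\{U\le R/2\}$ and $S\Omega$ are disjoint.

By (6.1) and continuity, each point of $\Omega$ has a neighborhood disjoint from $S\Omega$ on which $\operatorname{tr}(a\nabla^2U)\le2d$ for a constant matrix $a$ satisfying $\operatorname{tr}a=d$ and $\|a-I_d\|\le\varepsilon$. The mirror statement holds on $S\Omega$, and elsewhere we use $I_d$. All these conditions are convex in $a$. A partition of unity therefore gives a smooth field $a$ with $\operatorname{tr}a=d$, $\|a-I_d\|\le\varepsilon$, and
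$$\operatorname{tr}(a\nabla^2U)\le2d\ \text{ on }\Omega,\qquad\operatorname{tr}\big(a\nabla^2(U\circ S)\big)\le2d\ \text{ on }S\Omega.$$

Choose continuous $[0,1]$-valued data on the unit sphere, equal to $0$ on $\Omega$ and to $1$ on $S\Omega$. Since $a$ is smooth and uniformly elliptic, the Dirichlet problem has a classical solution $u$ [7, Theorem 6.13], and $0\le u\le1$.

On the open set $\{U<R/2,\ \|x\|<1\}$, the function $\frac2R(U+1-\|x\|^2)$ is a supersolution, and it dominates $u$ on the boundary. The maximum principle gives $u(x_+)\le4/R$. The mirror argument gives $1-u(Sx_+)\le4/R$. Thus $u>0$ by the strong maximum principle, and $u(Sx_+)/u(x_+)\ge R/8\ge e^K$. ∎
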